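\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Exact upper tail probabilities for norms of Weibull-type random series: the threshold $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $\xi_1,\xi_2,\dots$ are i.i.d.\ and symmetric, and that outside a bounded set their law has a density $e^{-V}$ with $V\in C^1$ and $xV'(x)=|x|^p+O(1)$, $p>1$. We consider the upper tail of a bounded supremum of linear forms in the $\xi_n$, such as the norm of a convergent series $\sum\xi_nv_n$ in a Banach space. For $p\le4/3$ we give an exact equivalent of this tail in terms of the Laplace transform, with no further assumption on the supremum. This is a non-Gaussian counterpart of a theorem of Lifshits. The range is optimal: within the above class of laws, equivalence of Laplace transforms implies equivalence of tails for all such suprema if and only if $p\le4/3$ or the law is Gaussian. For $4/3<p\le2$ the Laplace transform determines the logarithm of the tail at level $r$ up to $o(r^{3p-4})$, and this exponent is optimal for every non-Gaussian law in the class.
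\end{abstract}

\noindent\textit{Keywords and phrases}: tail probability, random series, canonical process, Laplace transform

\noindent\textit{AMS 2020 subject classifications}: 60F10; 60G50; 60B11

\section{Introduction}
Take i.i.d.\ symmetric random variables $\xi,\xi_1,\xi_2,\dots$ with finite variance. For $a\in l^2$ and a countable set $T\subset l^2$ put
\[
S_a=\sum_{n=1}^\infty a_n\xi_n,\qquad Z_T=\sup_{a\in T}|S_a|.
\]
We call $T$ \emph{admissible} if $0<\EE Z_T<\infty$. For the laws considered below, the norm of any nonzero a.s.\ convergent series $\sum\xi_nv_n$ in a Banach space is such a supremum (see the Appendix). So is the positive series $\sum a_n|\xi_n|$. Our subject is the behavior of $\PP\{Z_T>r\}$ as $r\to\infty$, up to a factor $1+o(1)$.

For Gaussian variables there is an answer that requires no knowledge of the geometry of $T$. Talagrand \cite{Tal} refined the logarithmic asymptotics of the tail, and Lifshits \cite{Lif} proved that the tail of every bounded Gaussian supremum is equivalent to an explicit multiple of its Laplace transform. Gao, Liu and Yang \cite{GLY} used the resulting product formula to compare the tails of $\sum a_n|\xi_n|$ and $\sum b_n|\xi_n|$ exactly. They conjectured that exact comparison extends to other laws, and identified the absence of an equivalent form of the tail as the obstacle. We ask for which laws an equivalent form exists in the full generality of Lifshits's theorem, that is, for every $T$.

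The non-Gaussian results known to us are of two kinds. Exact asymptotics are available for special sets $T$. Finite sums are treated by Rootz\'en \cite{Roo}, by Balkema, Kl\"uppelberg and Resnick \cite{BKR} and in \cite{AHLT}. Scalar infinite sums, under regularity and summability conditions, are treated by Kl\"uppelberg and Lindner \cite{KL}, and smooth finite-dimensional problems by Barbe \cite{Bar}. For general $T$ there are the estimates of Lata\l a \cite{Lat} and their extensions \cite{LT,LS}, which lose a constant factor in the level $r$. Large deviation principles such as those of Arcones \cite{Arc} give the leading term of the logarithm.

We use the following notation. Always $p>1$ and $1/p+1/q=1$. We write $\|a\|_q$ for the $l^q$ norm and put $\sigma_T=\sup_{a\in T}\|a\|_q$. This is finite for admissible $T$ when $p\le2$. The letters $c,C$ denote positive constants that may change from line to line. Our standing assumption is
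\begin{equation}\label{W}
\begin{gathered}
\xi\text{ is symmetric and has a density }e^{-V}\text{ on some half-line }(x_0,\infty),\ x_0\ge1,\\
\text{with }V\in C^1\text{ and }\sup_{x>x_0}|xV'(x)-x^p|<\infty .
\end{gathered}
\end{equation}
After rescaling, this covers all densities proportional to $|x|^\alpha e^{-c|x|^p}$. Among them are the symmetric Weibull laws, the exponential power laws and the laws of $|\gamma|^{2/p}\sgn\gamma$ for centered Gaussian $\gamma$. On $[-x_0,x_0]$ only symmetry is required.

We obtain comparisons at two levels. At the exact level, if $p\le4/3$, then every admissible $T$ with $\sigma_T=1$ satisfies
\begin{equation}\label{intro}
\PP\{Z_T>r\}\sim\sqrt{\frac{p-1}{2\pi}}\;r^{-p/2}e^{-r^p}\,\EE\exp\{r^{p-1}Z_T\};
\end{equation}
see Theorem \ref{exact}. Two suprema therefore have equivalent tails precisely when they have equivalent Laplace transforms. When $p>4/3$, the Gaussian law is the only law satisfying (\ref{W}) for which this principle holds; see Theorem \ref{dichotomy}. At the logarithmic level, for $4/3<p\le2$, the logarithms of the two sides of (\ref{intro}) differ by $o(r^{3p-4})$. For non-Gaussian laws this exponent cannot be lowered, even if $T$ has at most three points; see Theorems \ref{loglevel} and \ref{sharp}.

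The threshold can be explained as follows. Under the exponential tilt with parameter $t=r^{p-1}$, the coordinates with $t|a_n|\gg1$ make $tS_a$ fluctuate on the scale $t^{q/2}$. The remaining coordinates see the central part of the law, and they shift $tS_a$ by an amount $o(t^2)$ that depends on $a$. These shifts are always negligible exactly when $q\ge4$.

The Gaussian theory rests on Ehrhard's inequality \cite{Ehr}, which is not available here. Our substitute is Theorem \ref{main}, a dimension-free bound for the increments of $\log\PP\{Z_T>r\}$. We prove it by integrating by parts along a vector field that dilates only the coordinates responsible for the large deviation. These coordinates are random, and we select them by Gibbs weights from a small family provided by Sudakov minoration. The idea of covering the set of gradients by a small net is borrowed from nonlinear large deviations \cite{CD,Aug}.

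\section{Exact comparisons for suprema of random series}

\subsection{The main results}
For admissible $T$ with $\sigma_T<\infty$ set
\[
\Psi_T(r)=\sqrt{\frac{p-1}{2\pi}}\;r^{-p/2}e^{-r^p}\,\EE\exp\{r^{p-1}Z_T/\sigma_T\}.
\]

\begin{theorem}\label{exact}
Assume (\ref{W}) with $1<p\le4/3$. Then for every admissible $T$, as $r\to\infty$,
\begin{equation}\label{formula}
\PP\{Z_T>r\sigma_T\}\sim\Psi_T(r).
\end{equation}
In particular, for any two admissible sets $T$ and $T'$,
\[
\frac{\PP\{Z_T>r\sigma_T\}}{\PP\{Z_{T'}>r\sigma_{T'}\}}\sim
\frac{\EE\exp\{r^{p-1}Z_T/\sigma_T\}}{\EE\exp\{r^{p-1}Z_{T'}/\sigma_{T'}\}}.
\]
\end{theorem}

For larger $p$ and a non-Gaussian law, the asymptotics of the Laplace transform no longer contain enough information, whatever formula one tries.

\begin{theorem}\label{dichotomy}
Assume (\ref{W}) with $p>1$. The following are equivalent.
\begin{itemize}
\item[(i)] Whenever $T,T'$ are admissible and $\EE e^{tZ_T}\sim\EE e^{tZ_{T'}}$ as $t\to\infty$, we have $\PP\{Z_T>r\}\sim\PP\{Z_{T'}>r\}$ as $r\to\infty$.
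\item[(ii)] Either $p\le4/3$, or $\xi$ is Gaussian.
\end{itemize}
\end{theorem}

Theorem \ref{exact} is deduced from a non-asymptotic estimate valid for all $p>1$. Let $\omega(s)=\log(1+|s|^{2\wedge q})$. For admissible $T$ with $\sigma_T=1$ define
\[
\Omega_T(t)=\min_{m\ge0}\Big\{m+t\,\EE\sup_{a\in T}\Big|\sum_{n>m}a_n\xi_n\Big|\Big\}
+\sup_{a\in T}\sum_{n=1}^\infty\omega(ta_n),
\]
where $m$ runs over the integers. This is finite because $T$ is bounded in $l^{2\wedge q}$. The concavity of $\log(1+x)$ and the inequality $\|a\|_{2\wedge q}\ge\|a\|_q$ give
\begin{equation}\label{Omega}
\omega(t)\le\Omega_T(t)\le\Omega_T(yt)\le y^{2\wedge q}\,\Omega_T(t),\qquad y\ge1 .
\end{equation}

\begin{theorem}\label{main}
Assume (\ref{W}) with $p>1$. There are $c,C>0$, depending only on the law of $\xi$, with the following property. Let $T$ be admissible with $\sigma_T=1$, and put
\[
Q(r)=\log\PP\{Z_T>r\}+r^p/p .
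\]
If $r>0$, $t=r^{p-1}$ and $\Omega_T(t)\le cr^p$, then $|Q(r)|\le C\Omega_T(t)$ and
\begin{equation}\label{increment}
|Q(u)-Q(r)|\le C\,\Omega_T(t)\frac{|u-r|}{r}+\frac Cr,\qquad r/2\le u\le2r .
\end{equation}
\end{theorem}

\subsection{Proofs of Theorems \ref{exact}, \ref{dichotomy} and \ref{main}}
In this subsection constants depend only on the law of $\xi$. We use three elementary consequences of (\ref{W}), which are checked in the Appendix. First,
\begin{equation}\label{lower}
\PP\{\xi>y\}\ge\exp\{-y^p/p-C\log(2+y)\},\qquad y\ge0 .
\end{equation}
Second, there is a constant $K_0>0$ such that
\begin{equation}\label{U}
\EE e^{U(\xi)}<\infty,\qquad U(x)=|x|^p/p-K_0\log(1+|x|).
\end{equation}
Third, $cu^{1/p}\le\|\xi\|_{L^u}\le Cu^{1/p}$ for $u\ge1$. Hence the following result of Lata\l a and Tkocz applies.

\begin{lemma}[Theorems 5 and 8 in \cite{LT}]\label{LTlemma}
Let $\xi$ be centered and nondegenerate, with $\|\xi\|_{L^u}\le\alpha(u/u')\|\xi\|_{L^{u'}}<\infty$ for some $\alpha$ and all $u\ge u'\ge2$. There are $c_0,C>0$ such that for every nonempty countable $T\subset l^2$ and every $u\ge2$:
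\begin{itemize}
\item[(a)] if $|T|\ge e^u$ and $\|S_a-S_b\|_{L^u}\ge y$ for all distinct $a,b\in T$, then $\EE Z_T\ge c_0y$;
\item[(b)] $\|Z_T\|_{L^u}\le C(\EE Z_T+\sup_{a\in T}\|S_a\|_{L^u})$.
\end{itemize}
\end{lemma}

The central step is an approximate differential equation for the tail in finite dimension. Its proof is postponed to the end of this subsection.

\begin{lemma}\label{key}
Let $\lambda>0$, $\Omega\ge2$ and $0\le m\le N$. Let $B=-B$ be a nonempty finite subset of $\mathbb R^N$ with
\[
\max_{b\in B}\sum_n|b_n|^q\le\lambda,\qquad \max_{b\in B}\sum_n\omega(b_n)\le\Omega,\qquad
m+\EE\max_{b\in B}\Big|\sum_{n>m}b_n\xi_n\Big|\le\Omega .
\]
Put $F=\max_{b\in B}\sum_nb_n\xi_n$. Then $\PP\{F\ge\lambda\}\le e^{-\lambda/p+C\Omega}$. Moreover, for $0<h\le1$ and $K\ge1$, the quantities
\[
G=\frac1h\int_\lambda^{\lambda+h}\PP\{F>z\}\,dz,\qquad g=\frac1h\,\PP\{\lambda<F\le\lambda+h\}
\]
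satisfy
\begin{equation}\label{ode}
\lambda|g-G|\le CK\Omega\,(g+G)+h^{-1}e^{-\lambda/p+C\Omega-K\Omega}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Write $Z=Z_T$ and $\Omega=\Omega_T((3r)^{p-1})$. By (\ref{Omega}), $\Omega\le C\Omega_T(t)$ and $\Omega\ge(p-1)\log r$. By taking the constant $c$ of the theorem small, we can make $\Omega/r^p$ as small as we wish. By the first inequality in (\ref{Omega}), this also makes $r$ and $\Omega$ as large as we wish.

We start with the lower bound
\begin{equation}\label{lowerZ}
\PP\{Z>u\}\ge e^{-u^p/p-C\Omega},\qquad r/4\le u\le3r .
\end{equation}
Let $\lambda=u^p$, and choose $a\in T$ such that $b=u^{p-1}a$ has $\sum|b_n|^q\ge\lambda-1$. Put $J=\{n:|b_n|>1\}$ and $\beta=\sum_J|b_n|^q$. Since $|s|^q\le C\omega(s)$ for $|s|\le1$, we have $\lambda/2\le\lambda-C\Omega\le\beta\le\lambda$. The numbers $y_n=(\lambda/\beta)|b_n|^{q-1}$, $n\in J$, satisfy
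\[
\sum_J|b_n|y_n=\lambda,\qquad \sum_Jy_n^p=\lambda(\lambda/\beta)^{p-1}\le\lambda+C\Omega,\qquad
\sum_J\log(2+y_n)\le C\Omega .
\]
If $\xi_n\sgn b_n>y_n$ for all $n\in J$ and $\sum_{n\notin J}b_n\xi_n\ge0$, then $Z>u$. So (\ref{lowerZ}) follows from (\ref{lower}), independence and symmetry.

Enumerate $T=\{a^1,a^2,\dots\}$, with repetitions if $T$ is finite. Let $T_k$ consist of the vectors $\pm a^1,\dots,\pm a^k$ truncated to their first $N_k$ coordinates. If $N_k\to\infty$ fast enough, then $Z_{T_k}\to Z$ in probability. Fix $\eta=r^{-p}$. For $u\in[r/4,2r]$ we apply Lemma \ref{key} with
\[
B=u^{p-1}T_k,\qquad\lambda=u^p,\qquad h=u^{p-1}\eta\le1 .
\]
Its hypotheses hold because, by Jensen's inequality, deleting coordinates does not increase an expected supremum. Letting $k\to\infty$ in the first assertion and using (\ref{lowerZ}), we get $|Q(r)|\le C\Omega$.

For all but countably many $u$, inequality (\ref{ode}) also passes to the limit, with
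\[
G=G(u)=\frac1\eta\int_u^{u+\eta}\PP\{Z>z\}\,dz,\qquad g=-\frac{G'(u)}{u^{p-1}} .
\]
By (\ref{lowerZ}), $G(u)\ge\PP\{Z>u+\eta\}\ge e^{-u^p/p-C\Omega}$. Also $h^{-1}\le Cr\le e^{C\Omega}$. We can therefore fix $K$, depending only on the law of $\xi$, so that the last term in (\ref{ode}) is at most $G$. Then $u^p|g-G|\le C\Omega(g+G)$. As $\Omega/r^p$ is small, this yields $|g/G-1|\le C\Omega/r^p$, that is,
\begin{equation}\label{logG}
|(\log G)'(u)+u^{p-1}|\le C\Omega/r\qquad\text{for a.e. }u\in[r/4,2r].
\end{equation}
The function $G$ is positive and Lipschitz, and $G(u)\le\PP\{Z>u\}\le G(u-\eta)$. So (\ref{logG}) gives
\[
0\le\log\PP\{Z>u\}-\log G(u)\le Cr^{p-1}\eta=C/r,\qquad r/2\le u\le 2r .
\]
Integrating (\ref{logG}) from $r$ to $u$ now proves (\ref{increment}).
\end{proof}

Two more lemmas lead from Theorem \ref{main} to the asymptotic statements.

\begin{lemma}\label{compact}
If $p\le2$ and $T$ is admissible with $\sigma_T=1$, then $\Omega_T(t)=o(t^2)$.
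\end{lemma}

\begin{proof}
Let $\gamma$ be standard Gaussian. Since $p\le2$, we have $\EE\xi^{2j}\ge c^{2j}\EE\gamma^{2j}$ for all $j\ge1$. Expanding the power and using symmetry, we get
\[
\|S_a\|_{L^{2k}}\ge c\|a\|_2\|\gamma\|_{L^{2k}}\ge c\sqrt k\,\|a\|_2 .
\]
Lemma \ref{LTlemma}(a) with $k\to\infty$ shows that, for each $\epsilon>0$, the set $T$ has no infinite $\epsilon$-separated subset in $l^2$. Thus $T$ is totally bounded, and $\sup_{a\in T}\sum_{n>N}a_n^2\to0$ as $N\to\infty$. It remains to note that for every $N$
\[
\Omega_T(t)\le t\,\EE Z_T+N\omega(t)+t^2\sup_{a\in T}\sum_{n>N}a_n^2 .\qedhere
\]
\end{proof}

From now on we denote the defect in Young's inequality by
\[
D(b,x)=|b|^q/q+|x|^p/p-bx\ge0 .
\]

\begin{lemma}\label{laplace}
Let $T$ be admissible with $\sigma_T=1$ and $\Omega_T(t)=o(t^q)$. Put $\delta=\delta(r)=r^{-p/2}\Omega_T(r^{p-1})$. Then as $r\to\infty$
\begin{equation}\label{remainder}
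\log\PP\{Z_T>r\}=\log\Psi_T(r)+O(\delta+\delta^2)+o(1).
\end{equation}
Also $\log\EE e^{tZ_T}\sim t^q/q$ as $t\to\infty$.
\end{lemma}

\begin{proof}
With $t=r^{p-1}$ we have $tr=t^q=r^p$, and so
\begin{equation}\label{integral}
\begin{aligned}
\EE e^{tZ_T}-1&=t\int_0^\infty e^{tu}\,\PP\{Z_T>u\}\,du\\
&=te^{r^p}\,\PP\{Z_T>r\}\int_0^\infty e^{Q(u)-Q(r)-r^pD(1,u/r)}\,du .
\end{aligned}
\end{equation}
The function $Q$ is locally bounded, and $Q(u)=o(u^p)$ by Theorem \ref{main}. For $y\ge0$ outside $[1/2,2]$ we have $D(1,y)\ge c(1\vee y)^p$. So the range $u\notin[r/2,2r]$ contributes $O(e^{-cr^p})$ to the last integral.

On $[r/2,2r]$ substitute $u=r+yr^{1-p/2}$. The weight $\exp\{-r^pD(1,u/r)\}$ is at most $e^{-cy^2}$ and converges to $e^{-(p-1)y^2/2}$. Its integral in $y$ thus tends to $\sqrt{2\pi/(p-1)}$. By (\ref{increment}), $|Q(u)-Q(r)|\le C\delta|y|+C/r$. Hence the average of $e^{Q(u)-Q(r)}$ against the normalized weight is $\exp\{O(\delta+\delta^2)+o(1)\}$. Here the upper bound comes from the Gaussian majorant, and the lower bound from Jensen's inequality. Since $\delta^2=o(r^p)$, the outer range and the term $-1$ are negligible. Both assertions follow, because $tr^{1-p/2}=r^{p/2}$.
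\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Rescale $T$ so that $\sigma_T=1$. For any $p\le2$, Lemma \ref{compact} shows that Lemma \ref{laplace} applies and that
\begin{equation}\label{delta}
\delta^2=o(r^{4(p-1)-p})=o(r^{3p-4}).
\end{equation}
If $p\le4/3$, then $\delta\to0$, and (\ref{remainder}) gives (\ref{formula}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{dichotomy}]
That (i) implies (ii) follows from Theorem \ref{sharp} below. Assume (ii), and let $\EE e^{tZ_T}\sim\EE e^{tZ_{T'}}$. Since $p\le2$, Lemmas \ref{compact} and \ref{laplace} give $\log\EE e^{tZ_T}\sim(\sigma_Tt)^q/q$. So $\sigma_T=\sigma_{T'}$, and we may take both equal to $1$. If $p\le4/3$, Theorem \ref{exact} finishes the proof.

The Gaussian case is due to Lifshits \cite{Lif}, and we include an argument for completeness. By (\ref{W}), $p=2$ and $\xi$ is standard; let $\Phi$ be its distribution function. The function $\psi(r)=\Phi^{-1}(\PP\{Z_T\le r\})$ is concave for large $r$ by Ehrhard's inequality \cite{Ehr}. We have $\psi(r)\le r$ since $\sigma_T=1$. For large $r$, Gaussian isoperimetry gives $\psi(r)\ge r-\operatorname{med}Z_T$. Being concave and bounded on a half-line, $\psi(r)-r$ increases to a limit $-d$, and its derivative is $o(1/r)$. Therefore, outside a countable set,
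\[
Q'(r)=r-\psi'(r)\big(\psi(r)+O(1/r)\big)\to d .
\]
Now (\ref{integral}) and dominated convergence give $\PP\{Z_T>r\}\sim e^{-d^2/2}\Psi_T(r)$ and $\log\EE e^{tZ_T}=t^2/2+dt+o(t)$. The second relation shows that $T$ and $T'$ have the same $d$. The first then shows that their tails are equivalent.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Let $\phi(s)=s^2$ for $|s|\le1$ and $\phi(s)=|s|^q$ for $|s|>1$. Young's inequality with weights gives
\begin{equation}\label{young1}
|bx|\le C\big(D(b,x)+|x|^p\big),\qquad |x|^p\le C\big(D(b,x)+|b|^q\big).
\end{equation}
The second bound implies $\log(1+|x|)\le C+\log(1+D(b,x))+C\omega(b)$, and hence
\begin{equation}\label{young2}
|x|^p/p\le U(x)+\tfrac12D(b,x)+C(1+\omega(b)).
\end{equation}
In particular $bx\le|b|^q/q+U(x)+C(1+\omega(b))$. By (\ref{U}) and $\EE\xi=0$, the function $\Lambda(s)=\log\EE e^{s\xi}$ therefore satisfies
\begin{equation}\label{Lambda}
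\Lambda(s)\le|s|^q/q+C(1+\omega(s)),\qquad\Lambda(s)\le C\phi(s).
\end{equation}

\emph{Step 1: a small family of coordinate sets.} We assign to each $b\in B$ a set $J(b)\supset\{1,\dots,m\}$ so that, with $\mathcal J=\{J(b):b\in B\}$,
\begin{equation}\label{family}
|\mathcal J|\le e^\Omega,\qquad|J(b)|\le3\Omega,\qquad\sum_{n\notin J(b)}\phi(b_n)\le C\Omega .
\end{equation}
Consider the seminorm $\|z\|_*=\|\sum_{n>m}z_n\xi_n\|_{L^\Omega}$. Let $B_0$ be a maximal subset of $B$ whose points are at mutual distance at least $2\Omega/c_0$. By Lemma \ref{LTlemma}(a), $|B_0|<e^\Omega$. For $b\in B$ choose $b'\in B_0$ with $\|b-b'\|_*\le2\Omega/c_0$, and set
\[
J(b)=\{1,\dots,m\}\cup\{n:|b'_n|>1\}.
\]
The first two bounds in (\ref{family}) are clear. In the third, the indices with $|b_n|\le2$ contribute at most $C\sum\omega(b_n)\le C\Omega$.

Let $L=\{n\notin J(b):|b_n|>2\}$, which we may assume nonempty, and let $z=b-b'$. Then $|L|\le\Omega$, and $|b_n|\le2|z_n|$ on $L$. Choose $y_n\ge0$ with
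\[
\sum_Ly_n^p=\Omega,\qquad\sum_L|z_n|y_n=\Omega^{1/p}\Big(\sum_L|z_n|^q\Big)^{1/q}.
\]
By (\ref{lower}) and symmetry, with probability at least $e^{-C\Omega}$ we have $\xi_n\sgn z_n>y_n$ for all $n\in L$ and $\sum_{n>m,\,n\notin L}z_n\xi_n\ge0$. Hence
\[
\Omega^{1/p}\Big(\sum_L|z_n|^q\Big)^{1/q}\le C\|z\|_*\le C\Omega .
\]
So $\sum_L|b_n|^q\le C\Omega$, and (\ref{family}) is proved.

\emph{Step 2: the remaining coordinates.} Let $\mathcal I$ be the family of unions of three, not necessarily distinct, members of $\mathcal J$. For $I\in\mathcal I$ and $x\in\mathbb R^N$ put
\[
R_I(x)=\max_{b\in B:\,J(b)\subset I}\Big|\sum_{n\notin I}b_nx_n\Big|,\qquad
\mathcal E(x)=\max_{I\in\mathcal I}\Big\{\sum_{n\in I}U(x_n)+2R_I(x)\Big\}.
\]
We regard $F$ too as a function of $x$. Under $\PP$ and $\EE$, all such functions are evaluated at $x=(\xi_1,\dots,\xi_N)$. We claim that
\begin{equation}\label{energy}
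\EE e^{\mathcal E}\le e^{C\Omega}.
\end{equation}
Let $q^*=2\vee q$, and let $S=\sum_{n\notin I}b_n\xi_n$ with $J(b)\subset I$. For $y\ge1$ we have $\phi(ys)\le y^{q^*}\phi(s)$. So (\ref{Lambda}) and (\ref{family}) give $\EE e^{y|S|}\le2\exp\{Cy^{q^*}\Omega\}$. For $u\ge\Omega$, take $y=(u/\Omega)^{1/q^*}$ in the inequality $|S|^u\le(u/y)^ue^{y|S|}$. This gives $\|S\|_{L^u}\le Cu(\Omega/u)^{1/q^*}$. Since $I\supset\{1,\dots,m\}$, Jensen's inequality gives $\EE R_I\le\Omega$. By Lemma \ref{LTlemma}(b),
\[
\|R_I\|_{L^u}\le Cu(\Omega/u)^{1/q^*},\qquad u\ge\Omega .
\]
Markov's inequality now yields $\PP\{4R_I>u\}\le e^{-u}$ for $u\ge C\Omega$, so $\EE e^{2R_I}\le e^{C\Omega}$. The variable $R_I$ is independent of $(\xi_n)_{n\in I}$, and we have $|I|\le9\Omega$ and $|\mathcal I|\le e^{3\Omega}$. Together with (\ref{U}), this proves (\ref{energy}).

\emph{Step 3: the structure of the set $\{F\ge\lambda\}$.} Let $b=b(x)$ be the first element of $B$, in a fixed order, with $F(x)=\sum b_nx_n$. For a set $I$ of indices write
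\[
H_I=\sum_{n\in I}|x_n|^p/p,\qquad D_I=\sum_{n\in I}D(b_n,x_n),
\]
and put $Y=\Omega+(\mathcal E-\lambda/p)_+$. Suppose that $F(x)\ge\lambda$ and $J(b)\subset I\in\mathcal I$. The definition of $D$ and (\ref{young2}) give
\begin{equation}\label{two}
F\le\lambda/q+H_I-D_I+R_I,\qquad H_I\le\mathcal E-2R_I+\tfrac12D_I+C\Omega .
\end{equation}
Adding these, we obtain
\[
0\le(F-\lambda)+\tfrac12D_I+R_I\le\mathcal E-\lambda/p+C\Omega .
\]
With (\ref{energy}), this proves $\PP\{F\ge\lambda\}\le e^{-\lambda/p+C\Omega}$. Substituting it back into (\ref{two}), we also get
\begin{equation}\label{structure}
(F-\lambda)+D_I+R_I+|H_I-\lambda/p|\le CY .
\end{equation}

Define on $\mathbb R^N$ the $C^1$ functions
\[
\pi_J=e^{H_J}\Big/\sum_{J'\in\mathcal J}e^{H_{J'}},\qquad J\in\mathcal J .
\]
Still assuming $F(x)\ge\lambda$, we have by (\ref{structure})
\[
\sum_J\pi_JH_J=\log\sum_Je^{H_J}+\sum_J\pi_J\log\pi_J\ge H_{J(b)}-\log|\mathcal J|\ge\lambda/p-CY .
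\]
On the other hand, $H_{J\cup J'}\le H_{J\cup J'\cup J(b)}\le\lambda/p+CY$ for all $J,J'\in\mathcal J$. Since $H_{J'\setminus J}=H_{J\cup J'}-H_J$, we conclude that
\begin{equation}\label{gibbs}
\Big|\sum_J\pi_JH_J-\lambda/p\Big|\le CY,\qquad
\sum_J\pi_JH_{J'\setminus J}\le CY\quad\text{for each }J'\in\mathcal J .
\end{equation}

\emph{Step 4: integration by parts.} Extend $V$ as an even function. Fix an odd $C^1$ function $v$ with $v=0$ on $[0,2x_0]$, $v(s)=s$ for $s\ge3x_0$, and $0\le v(s)\le s$ for $s\ge0$. The product $vV'$ is taken to be $0$ on $[-2x_0,2x_0]$. Define
\[
w_n(x)=v(x_n)\sum_{J\ni n}\pi_J(x),\qquad A=\sum_nb_nw_n,\qquad
\Delta=\sum_n\big(V'(x_n)w_n-\partial_nw_n\big).
\]
We show that
\begin{equation}\label{AD}
|A-\lambda|+|\Delta-\lambda|\le CY\qquad\text{on }\{F\ge\lambda\}.
\end{equation}
For $J\in\mathcal J$ and $I=J\cup J(b)$, the first bound in (\ref{young1}) gives
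\begin{align*}
\Big|F-\sum_{n\in J}b_nv(x_n)\Big|
&\le R_I+\sum_{n\in J(b)\setminus J}|b_nx_n|+\sum_{n\in J,\,|x_n|\le3x_0}|b_nx_n|\\
&\le R_I+C\big(D_I+H_{J(b)\setminus J}+|J|\big).
\end{align*}
Averaging with the weights $\pi_J$ and using (\ref{structure}) and (\ref{gibbs}), we get the bound for $A$. Next,
\[
\Delta=\sum_J\pi_J\sum_{n\in J}(vV'-v')(x_n)-\sum_J\sum_{n\in J}v(x_n)\,\partial_n\pi_J .
\]
By (\ref{W}), $(vV'-v')(s)=|s|^p+O(1)$ on $\mathbb R$. So the first sum is $\lambda+O(Y)$ by (\ref{gibbs}). For $n\in J$ we have
\[
\partial_n\pi_J=\pi_J\,|x_n|^{p-1}\sgn(x_n)\sum_{J'\not\ni n}\pi_{J'} .
\]
Hence the second sum lies between $0$ and $p\sum_{J,J'}\pi_J\pi_{J'}H_{J\setminus J'}$, which is at most $CY$ by (\ref{gibbs}). This proves (\ref{AD}).

Let $\chi(z)=\min\{1,(z-\lambda)_+/h\}$ and $\chi'=h^{-1}\mathbf 1_{(\lambda,\lambda+h]}$, so that $G=\EE\chi(F)$ and $g=\EE\chi'(F)$. For any fixed values of the other coordinates, $x_n\mapsto\chi(F(x))$ is continuous and piecewise linear, with derivative $\chi'(F)b_n$ almost everywhere. The function $w_n$ vanishes for $|x_n|\le2x_0$, and $w_n$ and $\partial_nw_n$ grow at most polynomially. We may therefore integrate by parts in $x_n$ against $e^{-V}$. Summing over $n$ gives
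\[
\EE[\chi'(F)A]=\EE[\chi(F)\Delta].
\]
Both $\chi(F)$ and $\chi'(F)$ vanish on $\{F<\lambda\}$, so (\ref{AD}) yields
\[
\lambda|g-G|\le C\,\EE\big[Y(\chi(F)+\chi'(F))\big].
\]
Finally, $Y\le(K+1)\Omega+e^{\mathcal E-\lambda/p-K\Omega}$ and $\chi+\chi'\le2/h$. Thus (\ref{ode}) follows from (\ref{energy}).
\end{proof}

\subsection{Extensions and product formulas}
Beyond $p=4/3$, the equivalent form remains valid for smaller sets $T$.

\begin{prop}\label{extension}
Assume (\ref{W}). Then (\ref{formula}) holds in each of the following cases:
\begin{itemize}
\item[(a)] $4/3<p<2$, and $T$ is admissible and relatively compact in $l^{q/2}$;
\item[(b)] $p>1$ and $Z_T=\sum a_n|\xi_n|$, where $a_n>0$, $\sum a_n^{1\wedge(q/2)}<\infty$, and $T$ consists of the vectors $(\pm a_1,\dots,\pm a_k,0,\dots)$, $k\ge1$.
\end{itemize}
\end{prop}

\begin{proof}
Normalize $\sigma_T=1$. By Lemma \ref{laplace} it suffices to show that $\Omega_T(t)=o(t^{q/2})$. In case (a) we have $1<q/2<2$, and for every $N$
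\[
\Omega_T(t)\le t\,\EE Z_T+N\omega(t)+Ct^{q/2}\sup_{a\in T}\sum_{n>N}|a_n|^{q/2}.
\]
In case (b), arrange the $a_n$ in non-increasing order and take $m=\#\{n:ta_n>1\}$. This gives $\Omega_T(t)\le C\sum\log(1+ta_n)$, which is $o(t^{1\wedge(q/2)})$ by dominated convergence.
\end{proof}

For non-Gaussian $\xi$, the exponent $q/2$ in (a) cannot be increased; see the end of Section \ref{logsection}. For weighted sums of independent suprema the Laplace transform factorizes, and we obtain a product formula.

\begin{cor}
Assume (\ref{W}), and let $a_n>0$ with $\|a\|_q=1$ and $\sum a_n^{1\wedge(q/2)}<\infty$. Suppose either that $X=|\xi|$, or that $p\le4/3$ and $X=Z_T$ for an admissible $T$ with $\sigma_T=1$. Let $X_n$ be independent copies of $X$, and put $\varepsilon(s)=\EE e^{sX-s^q/q}$. Then as $r\to\infty$
\[
\PP\Big\{\sum_{n=1}^\infty a_nX_n>r\Big\}\sim\sqrt{\frac{p-1}{2\pi}}\;r^{-p/2}e^{-r^p/p}\prod_{n=1}^\infty\varepsilon(a_nr^{p-1}).
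\]
\end{cor}

\begin{proof}
The Laplace transform of the series is $e^{t^q/q}\prod\varepsilon(ta_n)$. In the first case, apply Proposition \ref{extension}(b). In the second, the series is the supremum over the block vectors $(\pm a_1b^1,\dots,\pm a_kb^k,0,\dots)$ with $b^j\in T$. These form an admissible set on which the $l^q$ norm has supremum $1$, so Theorem \ref{exact} applies.
\end{proof}

For $X=|\xi|$ with Gaussian $\xi$ we have $\varepsilon=2\Phi$, and we recover the centered case of the formula from \cite{Lif} on which \cite{GLY} is based. For other scalar summands, closely related formulas appear in \cite{KL}.

\section{Logarithmic level comparison}\label{logsection}
We now measure how much information the Laplace transform loses when $p>4/3$.

\begin{theorem}\label{loglevel}
Assume (\ref{W}) with $4/3<p\le2$. For every admissible $T$, as $r\to\infty$,
\[
\log\PP\{Z_T>r\sigma_T\}=\log\EE\exp\{r^{p-1}Z_T/\sigma_T\}-r^p+o(r^{3p-4}).
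\]
In particular, if $T,T'$ are admissible and $\EE e^{tZ_T}\sim\EE e^{tZ_{T'}}$, then
\[
\log\frac{\PP\{Z_{T'}>r\}}{\PP\{Z_T>r\}}=o(r^{3p-4}).
\]
\end{theorem}

\begin{theorem}\label{sharp}
Assume (\ref{W}) with $p>4/3$, and let $\xi$ be non-Gaussian. For every $0<\gamma<\min\{3p-4,p\}$ there are $a^1,a^2,a^3\in l^{2\wedge q}$ with equal $l^q$ norms such that $T=\{a^1,a^2\}$ and $T'=\{a^1,a^2,a^3\}$ satisfy
\[
\EE e^{tZ_T}\sim\EE e^{tZ_{T'}}\quad(t\to\infty),\qquad
\limsup_{r\to\infty}\,r^{-\gamma}\log\frac{\PP\{Z_{T'}>r\}}{\PP\{Z_T>r\}}=\infty .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{loglevel}]
Combine (\ref{remainder}) and (\ref{delta}). For the second assertion, recall from the proof of Theorem \ref{dichotomy} that equivalent Laplace transforms force $\sigma_T=\sigma_{T'}$.
\end{proof}

For Theorem \ref{sharp} we construct two linear forms whose Laplace transforms cross steeply infinitely often. A third form has a negligible Laplace transform, but dominates the tail at levels associated with the crossings. Put
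\[
\rho(s)=\Lambda(s)-s^q/q,\qquad s\ge0 .
\]
For a non-negative $a\in l^{2\wedge q}$ we then have
\[
L_a(t):=\log\EE e^{tS_a}=\|a\|_q^q\,t^q/q+\sum_n\rho(ta_n).
\]

\begin{lemma}\label{rho}
For $0<s\le2$ we have $|\rho(s)|+|s\rho'(s)|+s^2\Lambda''(s)\le Cs^{2\wedge q}$. For $s\ge2$,
\[
|\rho(s)|\le C\log s,\qquad(s\rho'(s))^2+s^2\Lambda''(s)\le Cs^q\log^2s .
\]
\end{lemma}

\begin{proof}
Since $\Lambda$ is smooth and $\Lambda(0)=\Lambda'(0)=0$, only large $s$ need attention. The upper bound for $\rho$ is in (\ref{Lambda}). The lower bound follows from (\ref{lower}) and $\Lambda(s)\ge sy+\log\PP\{\xi>y\}$ with $y=s^{q-1}$.

Let $\EE_s$ denote expectation under the tilt $e^{s\xi-\Lambda(s)}$, and let $\eta=s^{1-q/2}\le s/2$. Then
\[
\log\EE_se^{\pm\eta(\xi-s^{q-1})}=\Lambda(s\pm\eta)-\Lambda(s)\mp\eta s^{q-1}\le C\log s .
\]
So the tilted probability that $\eta|\xi-s^{q-1}|>y$ is at most $2s^Ce^{-y}$. Consequently
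\[
\rho'(s)^2+\Lambda''(s)=\EE_s(\xi-s^{q-1})^2\le C\eta^{-2}\log^2s .\qedhere
\]
\end{proof}

\begin{lemma}\label{sums}
Let $\theta>0$, let $k:(0,\infty)\to[1/2,3/2]$ be continuous, and define $a_n$ by $\int_{a_n}^\infty k(x)x^{-\theta-1}dx=n$. Let $f$ be continuous on $(0,\infty)$ with $|f(s)|\le C\min\{s^{\theta-\epsilon},s^{\theta+\epsilon}\}$ for some $\epsilon>0$. Then as $t\to\infty$
\[
\sum_{n=1}^\infty f(ta_n)=\int_0^\infty f(tx)k(x)x^{-\theta-1}dx+o(t^\theta).
\]
\end{lemma}

\begin{proof}
The number of $n$ with $a_n\ge y$ is the integer part of $\int_y^\infty k(x)x^{-\theta-1}dx$. So for $f\in C_c^1(0,\infty)$, the sum and the integral differ by at most the total variation of $f$. Let $f_0(s)=\min\{s^{\theta-\epsilon/2},s^{\theta+\epsilon/2}\}$. A general $f$ can be approximated by functions in $C_c^1(0,\infty)$ to within an arbitrarily small multiple of $f_0$. For $f_0$, both the sum and the integral are at most $C\sum_{j\in\mathbb Z}f_0(2^j)(t/2^j)^\theta\le Ct^\theta$.
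\end{proof}

The sequence in Lemma \ref{sums} is of order $n^{-1/\theta}$, so it belongs to $l^s$ for all $s>\theta$.

\begin{proof}[Proof of Theorem \ref{sharp}]
Constants may now depend on the sequences constructed. If $\rho\equiv0$, the behavior of $\Lambda$ at $0$ forces $q=2$, and $\xi$ is Gaussian. Hence $\rho\not\equiv0$. By Lemma \ref{rho} and Fourier uniqueness, the Mellin transform
\[
M(z)=\int_0^\infty\rho(s)s^{-z-1}ds,\qquad0<\operatorname{Re}z<2\wedge q,
\]
is analytic and not identically zero. Its zeros are therefore isolated. Since $q<4$, we can choose $\theta\in(q/2,2\wedge q)$. Then choose $\tau>0$ and $\kappa\in(0,2\theta-q)$ so that $M(z)\ne0$ at $z=\theta+i\tau$ and $M(\kappa)\ne0$. Note that $\kappa<\theta$.

\emph{Construction.} Let $a^\pm$ be the sequences of Lemma \ref{sums} for $k(x)=1\pm\frac12\cos(\tau\log x)$. Append one term to the sequence with the smaller $l^q$ norm so that the two norms agree. Put $\Gamma=L_{a^+}-L_{a^-}$. By Lemma \ref{rho}, the appended term contributes $o(t^\theta)$ to the sums of $\rho(s)$ and $s\rho'(s)$ over $s=ta_n^\pm$, and Lemma \ref{sums} applies to both functions. The Mellin transform of $s\rho'(s)$ is $zM(z)$, so
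\[
\Gamma(t)=\operatorname{Re}\big(M(z)t^z\big)+o(t^\theta),\qquad
t\Gamma'(t)=\operatorname{Re}\big(zM(z)t^z\big)+o(t^\theta).
\]
For a suitable $\varphi$, and with $y=\tau\log t+\varphi$, the main terms are $|M(z)|t^\theta\sin y$ and $|M(z)|t^\theta(\theta\sin y+\tau\cos y)$. Looking near $y\in2\pi\mathbb Z$, we find $t_j\to\infty$ such that
\begin{equation}\label{cross}
\Gamma(t_j)=0,\qquad\Gamma'(s)\ge c\,t_j^{\theta-1}\quad\text{for }|s-t_j|\le c\,t_j .
\end{equation}

Next take the sequence of Lemma \ref{sums} with exponent $\kappa$ and $k\equiv1$, together with the one-term sequence of the same $l^q$ norm. Their logarithmic Laplace transforms differ by $M(\kappa)t^\kappa+o(t^\kappa)$. Name them $b$ and $b'$ in such an order that
\[
\Pi(t):=L_b(t)-L_{b'}(t)\sim|M(\kappa)|t^\kappa .
\]
Let $a^1,a^2,a^3$ be obtained by merging the terms of
\[
(a^+,a^+,b),\qquad(a^-,a^-,b),\qquad(a^+,a^-,b'),
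\]
respectively. They have equal $l^q$ norms. With $L_i=L_{a^i}$ and $S_i=S_{a^i}$,
\begin{equation}\label{L123}
L_1=L_3+\Gamma+\Pi,\qquad L_2=L_3-\Gamma+\Pi .
\end{equation}

\emph{The Laplace transforms.} By (\ref{L123}), $\EE e^{tZ_T}\ge e^{\max\{L_1(t),L_2(t)\}}\ge e^{L_3(t)+\Pi(t)}$. Hence
\[
0\le\EE e^{tZ_{T'}}-\EE e^{tZ_T}\le2e^{L_3(t)}=o\big(\EE e^{tZ_T}\big).
\]

\emph{The tails.} Let $t=t_j$ be large. By Lemmas \ref{rho} and \ref{sums}, $L_3'(t)\sim\|a^3\|_q^q\,t^{q-1}$, and
\[
L_3''(s)\le\nu^2\quad\text{for }t/2\le s\le2t,\qquad\text{where }\nu=Ct^{q/2-1}\log t .
\]
Under the tilt $e^{tS_3-L_3(t)}$, Chebyshev's inequality shows that $|S_3-L_3'(t)|<2\nu$ with probability at least $3/4$. So some interval $(r,r+1/t]$ with $|r-L_3'(t)|\le2\nu$ has tilted probability at least $c/(t\nu)$. This level $r=r_j$ satisfies $r\sim\|a^3\|_q^q\,t^{q-1}$ and
\begin{equation}\label{third}
\log\PP\{S_3>r\}\ge L_3(t)-tr-C\log t .
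\end{equation}
Put $\eta=t^{1+\theta-q}/\log^3t$, which is $o(t)$. Apply Chernoff's bound to $S_1$ at $t-\eta$ and to $S_2$ at $t+\eta$. By (\ref{cross}), (\ref{L123}) and Taylor's formula, for $i=1,2$,
\[
\log\PP\{S_i>r\}\le L_3(t)-tr+2\eta\nu+\tfrac12\eta^2\nu^2+Ct^\kappa-c\,\eta t^{\theta-1}.
\]
Here $\eta t^{\theta-1}=t^{2\theta-q}/\log^3t$, whereas $\eta^2\nu^2\le Ct^{2\theta-q}/\log^4t$ and $\kappa<2\theta-q$. Thus the last term dominates the three terms before it. By symmetry, $\PP\{Z_T>r\}\le2\PP\{S_1>r\}+2\PP\{S_2>r\}$. Together with (\ref{third}), this gives
\[
\log\frac{\PP\{Z_{T'}>r_j\}}{\PP\{Z_T>r_j\}}\ge\frac{c\,t_j^{2\theta-q}}{\log^3t_j}
\ge\frac{c\,r_j^{(p-1)(2\theta-q)}}{\log^3r_j}.
\]
As $\theta$ increases to $2\wedge q$, the exponent $(p-1)(2\theta-q)$ increases to $\min\{3p-4,p\}$. Choosing $\theta$ so that it exceeds $\gamma$ completes the proof.
\end{proof}

The construction gives equivalent Laplace transforms and inequivalent tails for every $\theta\in(q/2,2\wedge q)$. Taking $\theta$ close to $q/2$, we see that for any $s>q/2$, formula (\ref{formula}) fails for some finite subset of $l^s$. This is the optimality of Proposition \ref{extension}(a) claimed above.

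\section*{Appendix}
We first verify the consequences of (\ref{W}) used in the proofs. Integrating $V'(x)=x^{p-1}+O(1/x)$ gives
\[
|V(x)-x^p/p|\le C\log(2+x),\qquad x>x_0 .
\]
This implies (\ref{U}) for large $K_0$. For $y>x_0$, integrating the density over $[y,y+y^{1-p}]$ gives (\ref{lower}). For $y\le x_0$, (\ref{lower}) holds after increasing $C$. By (\ref{lower}) and (\ref{U}), $-\log\PP\{|\xi|>y\}\sim y^p/p$, so $\|\xi\|_{L^u}$ is of order $u^{1/p}$.

Next, the condition $\EE Z_T<\infty$ is equivalent to $Z_T<\infty$ a.s. Indeed, $\|S_a\|_{L^4}\le C\|S_a\|_{L^2}$, so $\|S_a\|_{L^2}\le C\EE|S_a|$ by H\"older's inequality. Lemma \ref{LTlemma}(b) then gives $\|Z_{T_0}\|_{L^2}\le C\EE Z_{T_0}$ for every finite $T_0\subset T$. By the Paley--Zygmund inequality, $\PP\{Z_T\ge\frac12\EE Z_{T_0}\}\ge c$. If $Z_T$ is a.s.\ finite, this bounds $\EE Z_{T_0}$ uniformly in $T_0$. The inequality $\|S_a\|_{L^2}\le C\EE|S_a|$ also shows that admissible sets are bounded in $l^2$.

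Finally, let $\sum\xi_nv_n$ converge a.s.\ in a Banach space, with the $v_n$ not all zero. The closed span of the $v_n$ is separable, so its norm is $\sup_j|f_j(\cdot)|$ for a sequence of continuous linear functionals $f_j$. Then $\|\sum\xi_nv_n\|=Z_T$ for the admissible set $T=\{(f_j(v_n))_{n\ge1}:j\ge1\}$.

\end{document}
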